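\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\disc}{\mathrm{disc}}
\newcommand{\cl}[1]{\mathsf{#1}}
\newcommand{\needs}{\rightsquigarrow}

\begin{document}
\title{Inclusion with Boolean connectives -- two premises or exponentially many}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Inclusion with Boolean connectives}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
Inclusion atoms in propositional team semantics can take formulas as arguments. H\"aggblom showed that atoms built from variables and Boolean constants have no $k$-ary axiomatization, with a lower bound on the number of premises that is linear in the number $N$ of variables. We determine how far this result extends. For every set of Boolean connectives, we consider implication from finite sets of atoms over two-valued teams, and rules whose premises entail their conclusion. If the connectives define the ternary discriminator, there is a complete system of four rule schemas, with propositional side conditions and at most two premises each. In all other cases, the number of premises needed is $2^{\Theta(N)}$, even if derivations may use additional variables. The exponential bound holds already without constants and repetitions, so the standard rules for inclusion dependencies are not complete over two values, contrary to an earlier claim. The lower bounds persist when modalities are added.

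\keywords{Inclusion dependency \and Team semantics \and Implication problem \and $k$-ary axiomatization \and Post's lattice.}
\end{abstract}

\section{Introduction}

A proof system for a class of dependencies is \emph{$k$-ary} if none of its rules has more than $k$ premises. Casanova, Fagin and Papadimitriou \cite{cfp} gave a complete $2$-ary system for inclusion dependencies, and showed that no $k$-ary system remains complete once functional dependencies are added. In this work, we ask what happens to the number of premises when inclusion dependencies are applied to Boolean formulas.

We use team semantics, where inclusion dependencies appear as \emph{inclusion atoms} \cite{galliani}. A team is a set of assignments, and it satisfies $\alpha\subseteq\beta$ if every value that the sequence $\alpha$ takes in the team is also taken by $\beta$. In propositional and modal inclusion logic, expressive completeness requires more than variables in these sequences \cite{yang,hellastumpf,mil}. The expressive power of such extended atoms is also studied in \cite{hhv}.

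As an illustration, let a team have one assignment for each day, recording whether the alarms $p$ and $q$ went off.
\begin{enumerate}[align=left]
\item[\textbf{With constants:}] $\top\subseteq q$ says of a nonempty team that $q$ went off on some day.
\item[\textbf{With disjunction:}] $p\lor q\subseteq q$ says that if $p$ ever went off, then so did $q$, possibly on another day.
\end{enumerate}
Adding connectives has two opposite effects on a proof system. There are more entailments to derive, but there are also more atoms in which to record intermediate results. It is therefore not clear in advance whether more or fewer premises are needed.

The closest earlier work is by H\"aggblom \cite{haggblom}, who showed that inclusion atoms with Boolean constants have no $k$-ary axiomatization. The proof exhibits an entailment between atoms of arity $n$, over $2n$ variables, that needs $n+1$ premises. The same paper proposes the axiomatization of further classes of extended atoms, including modal atoms such as $p\subseteq\Diamond q$. The calculi for the full logics in \cite{yang,mil} do not answer this question, since their derivations pass through formulas that are not atoms.

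We decide the existence of a $k$-ary axiomatization for every set of Boolean connectives. The answer depends on one function, the \emph{discriminator}
\[
\disc(x,y,z)=\begin{cases}z&\text{if }x=y,\\ x&\text{if }x\neq y.\end{cases}
\]
For entailments from finite sets of atoms over $N\geq16$ Boolean variables, Theorem~\ref{thm:main} gives the following alternatives.
\begin{enumerate}[align=left]
\item[\textbf{The discriminator is definable:}] Rules with two premises suffice. Examples are $\{\land,\neg\}$, $\{\land,\to\}$, $\{\land,\oplus\}$, and if-then-else on its own.
\item[\textbf{The discriminator is not definable:}] Some rule needs at least $5^{\lfloor N/8\rfloor}$ premises, and $4^N$ premises suffice. Examples are $\{\top,\bot\}$, $\{\land,\lor\}$, $\{\to\}$, $\{\oplus,\neg\}$, and the empty set.
\end{enumerate}
In particular, the linear bound of \cite{haggblom} improves to an exponential one, which is optimal up to the constant in the exponent. Throughout, the premises of a rule must entail its conclusion. Rules that introduce a new attribute by definition, as in \cite{mitchell}, are not of this kind.

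The case without connectives contradicts Theorem~2 of \cite{haggblom} in its Boolean reading, which states that the usual $2$-ary rules remain complete over two values. Example~\ref{ex:small} gives a counterexample with three assumptions and locates the gap in the proof. We use no result of \cite{haggblom} in our proofs.

The dichotomy has no counterpart in ordinary propositional logic, where every finite set of connectives has finitely based identities \cite{lyndon} and a finitely based consequence relation \cite{rautenberg}. The same dividing line does occur in a different problem. Lehtonen and Szendrei \cite{ls} showed that the Boolean functions fall into finitely many classes under mutual substitution from a clone exactly when the clone contains the discriminator.

Section~\ref{sec:prel} fixes the definitions and gives two general bounds. Section~\ref{sec:disc} presents the complete system. The lower bounds are proved in Section~\ref{sec:affine} for affine connectives and in Section~\ref{sec:other} for the remaining ones. Section~\ref{sec:dich} combines the results and treats modal atoms, and Section~\ref{sec:conc} lists open questions.

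\section{Preliminaries}\label{sec:prel}

A \emph{clone} $C$ is a set of Boolean functions that contains the projections and is closed under composition. The functions definable from a set of connectives form a clone, where we treat $\top$ and $\bot$ as constant functions. Let $P$ be a finite nonempty set of variables. An \emph{assignment} is a map $s:P\to\{0,1\}$, and a \emph{team} is a set of assignments. A \emph{$C$-term} over $P$ is a formula built from $P$ with connectives from $C$. We identify it with the function it computes on assignments.

A sequence $\alpha=\alpha_1\dots\alpha_n$ of terms maps $s$ to the tuple $\alpha(s)\in\{0,1\}^n$. We call the sets $\alpha^{-1}(e)$ its \emph{fibres} and put $T[\alpha]:=\{\alpha(s)\mid s\in T\}$. A \emph{$C$-atom} of arity $n\geq1$ is an expression $\alpha\subseteq\beta$, where $\alpha$ and $\beta$ are sequences of $n$ many $C$-terms. Its semantics is
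\[
T\models\alpha\subseteq\beta\quad\text{if and only if}\quad T[\alpha]\subseteq T[\beta].
\]
We write $\Sigma\models\tau$ if every team satisfying $\Sigma$ satisfies $\tau$. Assumption sets $\Sigma$ are always finite.

\begin{definition}
Let $k\geq1$. A \emph{$k$-derivation in $C$} of $\tau$ from $\Sigma$ is a finite list of $C$-atoms ending with $\tau$, each of which belongs to $\Sigma$ or is entailed by at most $k$ earlier ones. We let $k_C(N)$ be the least $k$ such that every entailment $\Sigma\models\tau$ between $C$-atoms over at most $N$ variables has a $k$-derivation in $C$.
\end{definition}

The intermediate atoms may have any arity and any variables. A derivation in a sound $k$-ary system is a $k$-derivation, and the set of all sound rules with at most $k$ premises is a $k$-ary system. Hence the $C$-atoms have a $k$-ary axiomatization if and only if $k_C(N)\leq k$ for all $N$.

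We use two invariance properties. First, entailment is preserved by substituting terms for variables. Indeed, $T$ satisfies a substituted atom exactly when the team of values of the substituted terms satisfies the original atom. Second, write $\bar s$ for the bitwise complement of $s$. The \emph{dual} of $f$ is $f^d(s):=1-f(\bar s)$, and $f$ is \emph{self-dual} if $f^d=f$. Complementing all assignments shows that entailment is preserved by dualizing all terms. Thus a clone and its dual have the same function $k_C$.

We need the following clones, named as in \cite{blocks}.
\begin{enumerate}[label=$\bullet$]
\item $\cl L$ consists of the affine functions over $\mathbb F_2$, $\cl M$ of the monotone functions, and $\cl E$ of the constants and the conjunctions of variables.
\item $\cl S_1^2$ consists of the functions $f$ such that $f(a)=f(b)=1$ implies $a_i=b_i=1$ for some $i$. Here $a=b$ is allowed.
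\item $\cl S_{12}$ consists of the functions $f$ with $f(1,\dots,1)=1$ and $f\leq x_i$ for some variable $x_i$.
\item $\cl S_{10}=\cl S_{12}\cap\cl M$, and $\cl D_2$ consists of the monotone self-dual functions.
\end{enumerate}
The next statement can be read off Post's list of all clones.

\begin{theorem}[Post \cite{post}; see \cite{blocks}]\label{thm:post}
Exactly six clones contain $\disc$, and two of these consist of self-dual functions. Every other clone $C$, possibly after passing to its dual, satisfies one of the following:
\begin{enumerate}[label=(\alph*)]
\item $C\subseteq\cl L$;
\item $\cl S_{10}\subseteq C\subseteq\cl M$ or $C=\cl D_2$;
\item $\cl S_{12}\subseteq C\subseteq\cl S_1^2$;
\item ${\land}\in C\subseteq\cl E$.
\end{enumerate}
\end{theorem}

Our upper bound uses the familiar computation of the largest satisfying subteam as a greatest fixed point, cf.\ \cite{gh}.

\begin{lemma}\label{lem:upper}
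For every clone $C$, we have $k_C(N)\leq4^N$.
\end{lemma}
\begin{proof}
Let $\Sigma\models\alpha\subseteq\beta$, and let $e$ be one of the at most $2^N$ values of $\alpha$. Start with the team of all $s$ such that $\beta(s)\neq e$. As long as some member lacks a witness for some atom of $\Sigma$, delete that member and mark that atom. The final team satisfies $\Sigma$, so $\alpha$ does not take the value $e$ in it. If a team $T$ satisfies the marked atoms and $e\notin T[\beta]$, then by induction no member of $T$ is ever deleted, so $e\notin T[\alpha]$. Doing this for all $e$ marks at most $4^N$ atoms, and together they entail $\alpha\subseteq\beta$.
\qed\end{proof}

The lower bounds use a counting form of the criterion in \cite{cfp}, which asks for a set of dependencies closed under $k$-premise entailments but not under all entailments.

\begin{lemma}\label{lem:gap}
Let $\Sigma\cup\{\tau\}$ be a set of $C$-atoms over $P$. Let $T_1,\dots,T_m$ be teams such that $\tau$ fails in all of them, while each member of $\Sigma$ holds in at least one. Suppose that every $C$-atom over $P$ entailed by $\Sigma$ fails either in all of the teams or in at most $\rho$ of them. If $\tau$ has a $k$-derivation in $C$ from $\Sigma$, then $k\geq m/\rho$.
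\end{lemma}
\begin{proof}
By substituting a variable of $P$ for all variables outside $P$, we may assume that the derivation is over $P$. Suppose that $k\rho<m$. We show by induction that each atom in the derivation holds in some $T_i$, which is false for $\tau$. This is given for members of $\Sigma$. Any other atom has at most $k$ premises. Each of them is entailed by $\Sigma$ and holds in some team, so it fails in at most $\rho$ teams. Hence some $T_i$ satisfies all the premises, and with them the conclusion.
\qed\end{proof}

\section{Inclusion with the discriminator}\label{sec:disc}

In this section, $C$ is a clone containing $\disc$, and all terms are $C$-terms.

\begin{definition}\label{def:rules}
The rules for $C$-atoms are the following.
\begin{enumerate}[align=left]
\item[$(I1)$] $\alpha\subseteq\alpha$.
\item[$(I2)$] If $\alpha\subseteq\gamma$ and $\gamma\subseteq\beta$, then $\alpha\subseteq\beta$.
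\item[$(F1)$] If $\alpha\subseteq\beta$ and $\alpha'\subseteq\beta$, then $\gamma\subseteq\beta$, provided that $\gamma(s)\in\{\alpha(s),\alpha'(s)\}$ for all assignments $s$.
\item[$(F2)$] If $u\subseteq v$, then $\gamma'\subseteq\gamma$, provided that $u(s)=v(t)$ implies $\gamma'(s)\in\{\gamma(s),\gamma(t)\}$ for all assignments $s,t$.
\end{enumerate}
We write $\vdash$ for derivability in this system.
\end{definition}

The rules $I1$ and $I2$ are from \cite{cfp}. The rule $F1$ is a case distinction, like the schema $B3$ of \cite{haggblom}, but with only two cases. Both side conditions say that a certain propositional formula is a tautology.

The first three rules are clearly sound. For $F2$, let $T\models u\subseteq v$ and $s\in T$. There is some $t\in T$ with $u(s)=v(t)$, and so $\gamma'(s)\in\{\gamma(s),\gamma(t)\}\subseteq T[\gamma]$.

For completeness, we need to define terms by cases. Fix $P$, and write $s\approx s'$ if $s$ and $s'$ satisfy the same equations $f=g$ between terms over $P$. Item (i) below is the standard use of the switching term, see \cite{bs}.

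\begin{lemma}\label{lem:patch}
\begin{enumerate}[label=(\roman*)]
\item Let $K$ be an $\approx$-class and let $f,g$ be terms. Some term agrees with $f$ on $K$ and with $g$ outside $K$.
\item If $s\approx s'$ and $s\neq s'$, then $f(s)\neq f(s')$ for every term $f$. In particular, $s'=\bar s$.
\item If, in addition, two terms differ at $s$, then every function in $C$ is self-dual.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}[label=(\roman*)]
\item The term $\disc(\disc(x,y,a),\disc(x,y,b),b)$ equals $a$ if $x=y$, and equals $b$ otherwise. The class $K$ is defined by a finite conjunction of equations and negated equations, so nesting this term gives the claim.
\item Choose a variable $p$ with $s(p)\neq s'(p)$. The equation $f=p$ holds at both assignments or at neither, so $f(s)\neq f(s')$.
\item There are terms $f_0,f_1$ with $f_b(s)=b$, and then $f_b(s')=1-b$. For $g\in C$, the term $g(f_{b_1},\dots,f_{b_n})$ has the value $g(b_1,\dots,b_n)$ at $s$ and $g(1-b_1,\dots,1-b_n)$ at $s'$. These differ by (ii).\qed
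\end{enumerate}
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Let $\disc\in C$, and let $\Sigma\cup\{\alpha\subseteq\beta\}$ be a finite set of $C$-atoms. If $\Sigma\models\alpha\subseteq\beta$, then $\Sigma\vdash\alpha\subseteq\beta$.
\end{theorem}
\begin{proof}
Let $P$ contain the variables of the given atoms. Call a pair $(s,e)$ \emph{attained} if $\Sigma\vdash\gamma\subseteq\beta$ for some $\gamma$ over $P$ with $\gamma(s)=e$. Attained pairs can be collected in one atom:
\begin{enumerate}[align=left]
\item[$(*)$] If $(t_1,e_1),\dots,(t_n,e_n)$ are attained and the $t_i$ lie in different $\approx$-classes, then $\Sigma\vdash\gamma\subseteq\beta$ for some $\gamma$ with $\gamma(t_i)=e_i$ for all $i$.
\end{enumerate}
To see this, start from $\beta\subseteq\beta$ and change the left-hand side on one class at a time, using Lemma~\ref{lem:patch}(i) and $F1$.

For a tuple $e$ of length $|\beta|$, let $T_e$ be the team of all $s$ such that $(s,e)$ is not attained. We show that $T_e\models\Sigma$. Suppose otherwise. Then there are $u\subseteq v\in\Sigma$ and $s\in T_e$ such that $F:=v^{-1}(u(s))$ is disjoint from $T_e$. By Lemma~\ref{lem:patch}(ii), the members of $F$ lie in different classes. So $(*)$ gives a derivable atom $\gamma\subseteq\beta$ such that $\gamma$ has the value $e$ throughout $F$.

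Since $s\notin F$, we have $u(s)\neq v(s)$. Thus terms take both truth values at $s$, and there is a sequence $\delta$ with $\delta(s)=e$. Let $\gamma'$ agree with $\delta$ on the class of $s$ and with $\gamma$ elsewhere. We verify the side condition of $F2$, so let $u(s')=v(t)$.
\begin{enumerate}[label=$\bullet$]
\item If $s'\not\approx s$, then $\gamma'(s')=\gamma(s')$.
\item If $s'=s$, then $t\in F$ and $\gamma'(s')=e=\gamma(t)$.
\item Otherwise, Lemma~\ref{lem:patch} shows that $s'=\bar s$ and that all terms are self-dual. Then $v(\bar t)=u(s)$, so $\bar t\in F$, and $\gamma(t)=\bar e=\delta(\bar s)=\gamma'(s')$.
\end{enumerate}
We derive $\gamma'\subseteq\gamma$ by $F2$ and $\gamma'\subseteq\beta$ by $I2$. Hence $(s,e)$ is attained, contradicting $s\in T_e$.

It follows that $T_e\models\alpha\subseteq\beta$. Every pair $(t,\beta(t))$ is attained by $I1$, so $e\notin T_e[\beta]$ and therefore $e\notin T_e[\alpha]$. As $e$ was arbitrary, every pair $(s,\alpha(s))$ is attained. By $(*)$, we derive an atom $\gamma\subseteq\beta$ where $\gamma$ agrees with $\alpha$ at one member of each class. By Lemma~\ref{lem:patch}(ii), they agree everywhere, and $\alpha\subseteq\beta$ follows by $F1$.
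\qed\end{proof}

\section{Inclusion with affine connectives}\label{sec:affine}

We call an atom \emph{plain} if each of its sides is a sequence of distinct variables. These are the standard inclusion dependencies of \cite{cfp}. We construct entailments between plain atoms that need many premises even if all affine atoms are available as intermediate steps.

\begin{theorem}[Lower bound]\label{thm:affine}
Let $h\geq2$ and $\ell\geq1$. There is an entailment $\Sigma\models\tau$ between plain atoms of arity $2\ell$ over $(h+3)\ell$ variables that has no $k$-derivation in $\cl L$ with $k<h^\ell$.
\end{theorem}
\begin{proof}
Take a sequence $q$ of $2\ell$ distinct variables and, for $1\leq j\leq\ell$, a block of further variables $p_{j,0},\dots,p_{j,h}$. We view each block as a cycle of length $h+1$. The following sequences consist of one pair from each block.
\begin{enumerate}[label=$\bullet$]
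\item For $i=(i_1,\dots,i_\ell)\in\{1,\dots,h\}^\ell$, the $j$th pair of $r^i$ is $p_{j,i_j-1}\,p_{j,i_j}$.
\item The $j$th pair of $x$ is $p_{j,0}\,p_{j,h}$.
\item For $1\leq j\leq\ell$, the sequence $x^j$ is $x$ with its $j$th pair reversed.
\end{enumerate}
Let $R$ consist of all $r^i$ and all $x^j$. Put $\Sigma:=\{r\subseteq q\mid r\in R\}$, and let $\tau$ be $x\subseteq q$. We write assignments as pairs $(w,d)$, where $w$ assigns the block variables and $d$ is the value of $q$. Put $R(w):=\{r(w)\mid r\in R\}$.

To prove $\Sigma\models\tau$, it suffices to show $x(w)\in R(w)$ for all $w$. If $w(p_{j,0})=w(p_{j,h})$ for some $j$, then $x(w)=x^j(w)$. Otherwise, let $i_j$ be the least index with $w(p_{j,i_j})\neq w(p_{j,0})$. Then $x(w)=r^i(w)$.

Next, we define the teams for Lemma~\ref{lem:gap}. Let $c:=(10)^\ell$, and let $w_i$ make $p_{j,t}$ true exactly when $t<i_j$. Put
\[
T_i:=\{(w_i,d)\mid d\neq c\}.
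\]
We have $x(w_i)=c$, and $r^i$ is the only member of $R$ with the value $c$ at $w_i$. So $T_i$ violates $\tau$ and satisfies all of $\Sigma$ except $r^i\subseteq q$. Let $\alpha\subseteq\beta$ be an affine atom over these variables that is entailed by $\Sigma$ and fails in $T_i$. We show in three steps that it is equivalent to $r^i\subseteq q$ or to $\tau$. Lemma~\ref{lem:gap} then applies with $m=h^\ell$ and $\rho=1$.

\smallskip
\emph{The right-hand side can be taken to be $q$.} Choose $e\in T_i[\alpha]\setminus T_i[\beta]$. For every $w$, the team $T_i\cup\{(w,c)\}$ satisfies $\Sigma$, since $q$ takes all values in it. Hence $\beta(w,c)=e$ for all $w$. As $\beta$ is affine, it depends only on $d$. As a function of $d$, it takes the value $e$ only at $c$, so it is injective. The team of all assignments satisfies $\Sigma$, so every value of $\alpha$ is a value of $\beta$. Thus $\alpha=\beta\circ\gamma$ for an affine sequence $\gamma$, and our atom is equivalent to $\gamma\subseteq q$.

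\smallskip
\emph{The sequence $\gamma$ does not depend on $q$.} The team $\{w\}\times(\{d\}\cup R(w))$ satisfies $\Sigma$, and therefore
\begin{equation}\label{eq:values}
\gamma(w,d)\in\{d\}\cup R(w)\qquad\text{for all }w,d.
\end{equation}
Since $R(0)=\{0\}$, we get $\gamma(0,0)=0$, so $\gamma(w,d)=Gw+Hd$ for linear maps $G$ and $H$. Moreover, $Hd\in\{0,d\}$ for all $d$. A vector space is not the union of two proper subspaces, so $H$ is zero or the identity.

Suppose that $H$ is the identity, and let $w$ be a unit vector. If $Gw\neq0$, then (\ref{eq:values}) gives $Gw+d\in R(w)$ for all $d$. This is impossible, as each member of $R(w)$ contains at most one $1$. So $G=0$ and $\gamma=q$, contrary to the failure in $T_i$. We conclude that $H=0$. Choosing $d\neq Gw$ in (\ref{eq:values}) now gives $Gw\in R(w)$ for all $w$.

\smallskip
\emph{The sequence $\gamma$ is $r^i$ or $x$.} If $w$ is a unit vector, then $Gw$ contains at most one $1$, and it can occur only in the pair belonging to the block of $w$. So the $j$th pair of $\gamma$ is $(\bigoplus A_j)(\bigoplus B_j)$ for disjoint subsets $A_j,B_j$ of block $j$. Taking the all-ones vector for $w$ shows that all these sets have odd size.

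Choose any $a_j\in A_j$ and $b_j\in B_j$, and let $w$ make exactly these $2\ell$ variables true. Then $1^{2\ell}=Gw\in R(w)$, so they are the variables of some $r\in R$. In particular, $a_j$ and $b_j$ are neighbours on their cycle. A variable has only two neighbours, and the sizes are odd, so $A_j=\{a_j\}$ and $B_j=\{b_j\}$. Finally, the failure in $T_i$ means that $w_i(a_j)=1$ and $w_i(b_j)=0$ for all $j$. If $r$ is some $r^{i'}$, this forces $i'=i$ and $\gamma=r^i$. If $r$ is some $x^{j}$, it forces $\gamma=x$.
\qed\end{proof}

The three classes studied in \cite{haggblom} contain the plain atoms and consist of affine atoms. Taking first $\ell=1$ and then $h=5$, we obtain the following.

\begin{corollary}
Over two values, consider plain atoms, atoms with repetitions, or atoms with Boolean constants. No sound $k$-ary system for any of these classes derives all entailments between plain atoms of arity two. For $N\geq8$ variables, a complete system needs a rule with at least $5^{\lfloor N/8\rfloor}$ premises.
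\end{corollary}

\begin{example}\label{ex:small}
For $h=2$ and $\ell=1$, the entailment reads
\[
p_0p_1\subseteq q_1q_2,\quad p_1p_2\subseteq q_1q_2,\quad p_2p_0\subseteq q_1q_2\quad\models\quad p_0p_2\subseteq q_1q_2.
\]
It fails over three values, as Table~\ref{tab:three} shows. The rules $I1$--$I6$ of \cite{haggblom} are sound for any number of values, so they cannot derive it, and they are incomplete in the Boolean setting. The proof of \cite[Theorem~2]{haggblom} removes the all-zero value from every sequence derivably included in the right-hand side, and assumes that the left-hand side keeps this value. Here, removing it from $p_2p_0$ also removes it from $p_0p_2$.
\end{example}

\begin{table}[ht]
\centering
\caption{A three-valued team satisfying the assumptions of Example~\ref{ex:small} but not its conclusion.}\label{tab:three}
$\begin{array}{ccccc}
\toprule
p_0&p_1&p_2&q_1&q_2\\
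\midrule
0&1&2&0&1\\
0&1&2&1&2\\
0&1&2&2&0\\
\bottomrule
\end{array}$
\end{table}

\section{Inclusion with the remaining connectives}\label{sec:other}

We handle cases (b)--(d) of Theorem~\ref{thm:post} by a common construction. It is a long chain of conditions in which each single step can be expressed by an atom, and so can the effect of the whole chain, while the effect of a proper part with two or more steps cannot.

For an assignment $s$ and a set $F$ of assignments, let $s\needs F$ be the following condition on a team $T$: if $s\in T$, then $T\cap F\neq\emptyset$. We express such conditions by the following observation.
\begin{enumerate}[align=left]
\item[$(\dagger)$] Let $\Lambda$ be a set of assignments and $s\in\Lambda$. If $\alpha$ and $\beta$ agree on $\Lambda\setminus\{s\}$ and $F=\{t\in\Lambda\mid\beta(t)=\alpha(s)\}$, then $\alpha\subseteq\beta$ expresses $s\needs F$ on the subsets of $\Lambda$.
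\end{enumerate}

\begin{definition}\label{def:ladder}
Let $m\geq2$. Let $\Lambda$ be a set of assignments over $P$, partitioned into an $m$-element set $\{s_0,\dots,s_{m-1}\}$ and two sets $Z$ and $J$. Let $Z_1,\dots,Z_m$ be nonempty subsets of $Z$, at most three of which are distinct. Put $F_i:=Z_i\cup\{s_i\}$ for $1\leq i<m$, and $F_m:=Z_m$. These data form a \emph{$C$-ladder of length $m$} if the following hold.
\begin{enumerate}[label=(L\arabic*),align=left]
\item Some finite set of $C$-atoms over $P$ is satisfied by exactly the subsets of $\Lambda$.
\item Each of the conditions $s_{i-1}\needs F_i$, $1\leq i\leq m$, and $s_0\needs Z$ is expressed on the subsets of $\Lambda$ by a $C$-atom over $P$.
\item A fibre of a sequence of $C$-terms meets $J$ whenever it contains $\{s_j\}\cup Z_{j+1}\cup Z_{j+2}$ with $1\leq j\leq m-2$, or $\{s_j\}\cup Z_{j-1}\cup Z_j$ with $2\leq j\leq m-1$.
\end{enumerate}
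\end{definition}

\begin{lemma}\label{lem:ladder}
If there is a $C$-ladder of length $m$ over $P$, then some entailment between $C$-atoms over $P$ has no $k$-derivation in $C$ with $k<m/3$.
\end{lemma}
\begin{proof}
Let $\Sigma$ consist of the atoms in (L1) and the atoms for $s_{i-1}\needs F_i$, and let $\tau$ be the atom for $s_0\needs Z$. If $T\models\Sigma$ and $s_0\in T$, take the largest $j$ with $s_j\in T$. Then $T$ meets $Z_{j+1}$. Hence $\Sigma\models\tau$.

For $1\leq i\leq m$, put $T_i:=J\cup\{s_0,\dots,s_{i-1}\}$. This team violates $\tau$ and satisfies all of $\Sigma$ except the atom for $s_{i-1}\needs F_i$. We verify the hypothesis of Lemma~\ref{lem:gap} with $\rho=3$.

Let $\Sigma\models\alpha\subseteq\beta$. Every singleton subset of $Z\cup J$ satisfies $\Sigma$, so $\alpha$ and $\beta$ agree on $Z\cup J$. Suppose that the atom fails in $T_i$. Choose $e\in T_i[\alpha]\setminus T_i[\beta]$, and put $A:=\alpha^{-1}(e)$ and $B:=\beta^{-1}(e)$. The set $B$ misses $J$, and hence so does $A$. Let $a$ be least with $s_a\in A$. Let $b$ be least with $s_b\in B$, or $b:=m$ if there is no such index. Then $a<i\leq b$.

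For $a<j\leq b$ and $z\in Z_j$, the team $\{s_a,\dots,s_{j-1},z\}$ satisfies $\Sigma$ and meets $A$. It therefore meets $B$, and by the choice of $b$ it does so in $z$. Thus
\[
Z_{a+1}\cup\dots\cup Z_b\subseteq A\cap B.
\]
If $b\geq a+2$, then (L3) gives $a=0$ when applied to $A$, and $b=m$ when applied to $B$. Every team $T_j$ then meets $A$ and misses $B$, so the atom fails in all of them.

Suppose that the atom does not fail in all teams. Then, for each failing index $i$ and its chosen value $e$, we have $b=a+1=i$ and $Z_i\subseteq\beta^{-1}(e)$. The nonempty set $Z_i$ determines $e$, and $e$ determines $b=i$. So different failing indices have different sets $Z_i$, and there are at most three of them.
\qed\end{proof}

In the three constructions below, we identify an assignment with the set of variables it makes true, and write $\chi_U$ for the characteristic function of a set $U$ of assignments. Fix $\ell\geq2$ and a set $X$ of $2\ell$ variables. Note that every fibre of a monotone sequence is \emph{convex}: if it contains $s$ and $s''$, and $s\subseteq s'\subseteq s''$, then it contains $s'$.

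\begin{lemma}[Monotone connectives]\label{lem:mon}
If $\cl S_{10}\subseteq C\subseteq\cl M$ or $C=\cl D_2$, then $k_C(2\ell+5)\geq\frac13\binom{2\ell}{\ell}$.
\end{lemma}
\begin{proof}
We first build an $\cl M$-ladder over $P:=X\cup\{t_0,t_1,t_2\}$. Indices of $t$ and $z$ are read modulo $3$. Let $X_1,\dots,X_{m-1}$ list the $\ell$-element subsets of $X$, and put
\[
s_0:=\{t_0,t_1,t_2\},\qquad s_i:=X_i\cup\{t_i\}\quad(0<i<m),\qquad z_i:=X\cup\{t_i\}.
\]
Let $Z:=\{z_0,z_1,z_2\}$ and $Z_i:=\{z_{i+1}\}$, and let $J$ consist of all other assignments. Then (L1) holds with the empty set.

For each condition $s\needs F$ in (L2), the set $F\cup\{s\}$ is an antichain. Indeed, its members other than $s_0$ each contain exactly one of $t_0,t_1,t_2$, and no two contain the same one. They also meet $X$, so they are incomparable with $s_0$. Let $U$ consist of the proper supersets of members of this antichain. Then $U$ is disjoint from the antichain, and the atom
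\[
\chi_U\,\chi_{U\cup F\cup\{s\}}\subseteq\chi_U\,\chi_{U\cup F}
\]
is monotone and expresses $s\needs F$ by $(\dagger)$. A fibre as in (L3) contains $s_j$ and $z_j$. By convexity, it contains $Y\cup\{t_j\}$ for some $X_j\subsetneq Y\subsetneq X$, and this assignment is in $J$. So Lemma~\ref{lem:ladder} gives an entailment $\Sigma\models\tau$ with no $k$-derivation in $\cl M$ for $k<m/3$.

To pass to $C$, add two variables $g,g'$. For a monotone term $f$ over $P$, define
\[
f^*:=\begin{cases}
1&\text{if }gg'=11,\\
f&\text{if }gg'=10,\\
f^\circ&\text{if }gg'=01,\\
0&\text{if }gg'=00,
\end{cases}
\]
where $f^\circ:=f^d$ if $C=\cl D_2$, and $f^\circ:=0$ otherwise. The function $f^*$ is monotone. In the first case it is self-dual. In the second, $f^*\leq g$ and $f^*(1,\dots,1)=1$, so $f^*\in\cl S_{10}$. Thus $f^*\in C$.

Translate $\alpha\subseteq\beta$ to $gg'\alpha^*\subseteq gg'\beta^*$. A team satisfies the translation exactly when each of its four parts with a fixed value of $gg'$ does. On a given part, all translations are trivial, or all are the original atoms, or all are their duals. Hence $\Sigma^*\models\tau^*$. Substituting $\top$ for $g$ and $\bot$ for $g'$ turns a $k$-derivation in $C$ of this entailment into a $k$-derivation in $\cl M$ of $\tau$ from $\Sigma$, up to equivalence of atoms. So $k\geq m/3$.
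\qed\end{proof}

By duality, the next case covers the clone generated by implication.

\begin{lemma}[Implication and related connectives]\label{lem:imp}
If $\cl S_{12}\subseteq C\subseteq\cl S_1^2$, then $k_C(2\ell+4)\geq\frac13\binom{2\ell}{\ell}$.
\end{lemma}
\begin{proof}
Let $P:=X\cup\{t_0,t_1,t_2,y\}$, with $m$, $X_i$ and the index convention as in the previous proof. Put
\[
s_0:=\{t_0,t_1,t_2,y\},\qquad s_i:=X_i\cup\{t_{i+1},t_{i+2}\}\quad(0<i<m),\qquad z_i:=\{t_i,y\}.
\]
Again let $Z:=\{z_0,z_1,z_2\}$ and $Z_i:=\{z_{i+1}\}$, and let $J$ consist of all other assignments, so that (L1) is trivial.

All members of $\{s_{i-1}\}\cup F_i$ contain $t_{i+1}$, and all members of $\{s_0\}\cup Z$ contain $y$. None of them is the full set $P$. So for each condition $s\needs F$ in (L2), the terms of
\[
\chi_{\{P\}}\,\chi_{F\cup\{s,P\}}\subseteq\chi_{\{P\}}\,\chi_{F\cup\{P\}}
\]
belong to $\cl S_{12}$, and this atom expresses the condition by $(\dagger)$.

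A fibre as in (L3) contains the disjoint sets $s_j$ and $z_j$. A function in $\cl S_1^2$ that has the same value at both has the value $0$ there, and it also has the value $0$ at $\emptyset$. So the fibre contains $\emptyset\in J$, and Lemma~\ref{lem:ladder} applies.
\qed\end{proof}

With conjunctions alone, we first have to restrict the set of assignments.

\begin{lemma}[Conjunction]\label{lem:conj}
If ${\land}\in C\subseteq\cl E$, then $k_C(2\ell+2)\geq\frac13\binom{2\ell}{\ell}$.
\end{lemma}
\begin{proof}
Let $P:=X\cup\{t_0,t_1\}$, with indices of $t$ read modulo $2$. This time, let $X_0,\dots,X_{m-1}$ list the $\ell$-element subsets of $X$. Put
\begin{align*}
s_i&:=X_i\cup\{t_0,t_1\},& J&:=\{X_1,\dots,X_{m-1},P\},\\
Z&:=\{z\subseteq P\mid |z\cap X|<\ell\},& Z_i&:=\{z\in Z\mid t_i\in z\},
\end{align*}
and let $\Lambda:=\{s_0,\dots,s_{m-1}\}\cup Z\cup J$. Note that $X_0\notin\Lambda$.

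Two incomparable members of $\Lambda$ intersect in a member of $Z$. So $\Lambda$ is closed under intersections, and it contains $\emptyset$ and $P$. For each $Q\subseteq P$ outside $\Lambda$, let $Q^+$ be the least member of $\Lambda$ containing $Q$. The atom
\[
\textstyle(\bigwedge Q)(\bigwedge Q^+)\subseteq(\bigwedge Q)(\bigwedge Q)
\]
says that every member of the team that contains $Q$ contains $Q^+$. This is true of the members of $\Lambda$ and false of $Q$. These atoms give (L1).

For $s_{i-1}\needs F_i$, let $\beta$ consist of $t_i$ followed by the terms $\bigwedge s_j$ with $0\leq j<m$ and $j\neq i$. Obtain $\alpha$ by replacing $\bigwedge s_{i-1}$ with $\bigwedge P$. Within $\Lambda$, the term $\bigwedge s_j$ is true only at $s_j$ and $P$. So $\alpha$ and $\beta$ differ in $\Lambda$ only at $s_{i-1}$, where $\alpha$ has the value $10\dots0$. The members of $\Lambda$ at which $\beta$ has this value are exactly those of $F_i$.

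For $s_0\needs Z$, let $\beta$ consist of the terms $\bigwedge X_j$ with $0\leq j<m$, and obtain $\alpha$ by replacing $\bigwedge X_0$ with $\bigwedge P$. Since $X_0\notin\Lambda$, they differ in $\Lambda$ only at $s_0$, where $\alpha$ has the value $0^m$. Also $\beta^{-1}(0^m)=Z$. Now (L2) follows from $(\dagger)$.

A fibre as in (L3) contains $\{t_0\}$ and $\{t_1\}$. Every $f\in\cl E$ satisfies $f(s\cap s')=f(s)\land f(s')$, so the fibre contains $\emptyset$. It also contains $s_j$ with $j\geq1$, and by convexity it contains $X_j\in J$. So Lemma~\ref{lem:ladder} applies.
\qed\end{proof}

\section{Inclusion with arbitrary connectives}\label{sec:dich}

We can now state the classification.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $C$ be a Boolean clone and $N\geq16$.
\begin{enumerate}[label=(\roman*)]
\item If $\disc\in C$, then $k_C(N)=2$.
\item If $\disc\notin C$, then $5^{\lfloor N/8\rfloor}\leq k_C(N)\leq4^N$. If also $C\not\subseteq\cl L$, then $k_C(N)=\Omega(2^N/\sqrt N)$.
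\end{enumerate}
In particular, implication from finite sets of $C$-atoms over two values has a $k$-ary axiomatization for some $k$ if and only if $\disc\in C$.
\end{theorem}
\begin{proof}
For (i), Theorem~\ref{thm:complete} gives $k_C(N)\leq2$. In a $1$-derivation from a nonempty set, every atom is entailed by a single assumption. But $p\subseteq r$ follows from $p\subseteq q$ and $q\subseteq r$ together and from neither alone.

For (ii), the upper bound is Lemma~\ref{lem:upper}. If $C\subseteq\cl L$, apply Theorem~\ref{thm:affine} with $h=5$ and $\ell=\lfloor N/8\rfloor$. Otherwise, put $\ell:=\lfloor(N-5)/2\rfloor\geq5$. By Theorem~\ref{thm:post}, duality, and Lemmas~\ref{lem:mon}--\ref{lem:conj}, we have $k_C(N)\geq\frac13\binom{2\ell}{\ell}=\Omega(2^N/\sqrt N)$. Since $\binom{2\ell}{\ell}\geq3^\ell$ for $\ell\geq5$, this bound is at least $3^{N/2-4}\geq3^{N/4}\geq5^{N/8}$.
\qed\end{proof}

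\subsection{Modal atoms}

In a \emph{modal $C$-atom}, the terms are built from variables with $\Diamond$, $\Box$ and the connectives in $C$. Teams are sets of worlds in arbitrary Kripke models, and the semantic clause is unchanged \cite{hellastumpf}. The classification extends to these atoms for all clones except possibly the two self-dual clones that contain $\disc$.

\begin{corollary}
If $\disc\notin C$, then the modal $C$-atoms have no $k$-ary axiomatization, and the lower bounds of Theorem~\ref{thm:main} hold for them. If $C$ contains $\disc$ and a function that is not self-dual, then implication from finite sets of modal $C$-atoms has a $2$-ary axiomatization.
\end{corollary}
\begin{proof}
Every propositional team is a team in a Kripke model whose accessibility relation is the identity. There, $\Diamond f$ and $\Box f$ are equivalent to $f$. So erasing the modalities preserves entailment, and it turns a modal $k$-derivation of a propositional entailment into a $k$-derivation in $C$. This proves the first claim.

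For the second, let $\Sigma\models\tau$ be a modal entailment. Replace each term that is an entry of one of its atoms by a new variable. Let $\Omega$ be the set of assignments to the new variables that are realized at some world of some model. By taking disjoint unions of models, every subset of $\Omega$ is realized by a team. So the resulting propositional entailment holds for all teams contained in $\Omega$.

Now repeat the proof of Theorem~\ref{thm:complete} with assignments ranging over $\Omega$, also in the side conditions of $F1$ and $F2$. The only step that could leave $\Omega$ is the passage from $t$ to $\bar t$. By Lemma~\ref{lem:patch}(iii), that case does not arise. Every step of the resulting derivation is sound for subsets of $\Omega$, so substituting the modal terms back gives a $2$-derivation of $\tau$ from $\Sigma$.
\qed\end{proof}

The first claim applies in particular to atoms such as $p\subseteq\Diamond q$, in which modalities are the only operators.

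\section{Conclusion and future work}\label{sec:conc}

For implication from finite sets of inclusion atoms over two values, we have obtained the following.
\begin{enumerate}[label=$\bullet$]
\item A complete $2$-ary system whenever the connectives define the discriminator.
\item The bound $2^{\Theta(N)}$ on the number of premises for every other set of connectives, including the Boolean constants of \cite{haggblom}.
\item The absence of a $k$-ary axiomatization of plain atoms, already for entailments of arity two.
\item The same criterion for the existence of a $k$-ary axiomatization of modal atoms, for all but two clones.
\end{enumerate}

The base of the exponential remains open. Our lower bounds give $5^{1/8}$ for affine clones and $2$ for the others, while the upper bound gives $4$. We do not know whether the true base depends on the clone.

The two self-dual clones containing the discriminator are open in the modal setting. The realizable assignments need not be closed under complementation there, and our completeness proof uses this closure.

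Finally, the question makes sense for terms over any finite algebra. Lemmas~\ref{lem:gap} and~\ref{lem:ladder} do not depend on the number of values, but no analogue of Post's list is available for larger domains. It would be interesting to know whether the discriminator still marks the boundary.

\end{document}
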